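# Sharp thresholds and the price of superquadratic convergence under center-Hölder conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine at how many solutions $\nabla^2 f$ must be center-Hölder with exponent $\alpha\in\,]0,1]$ for an algorithm to reach the order $2+\alpha$. The algorithms have unlimited memory, and each step uses one value of $f$ and at most exponentially many derivative values. For nearly linear scalar equations in $d+1$ unknowns, let the condition hold over an unknown translate of a nonempty compact set $A\subset\mathbb R^d$. The best deterministic order is $2+\alpha$ if $A$ has an interior point, and the best randomized order is $2+\alpha$ if $A$ has positive measure. Otherwise they equal $2$. Moreover, an algorithm that is superquadratic whenever the condition holds on some open piece of the solution set can guarantee, for a null set $A$, at most the order $p_\alpha<2$ given by $1/\log p_\alpha=1/\log 2+1/\log(2+\alpha)$. This bound is attained.

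## 1. Introduction

Cabuzel and Pietrus [3] studied the variational inclusion
$$0\in f(x)+F(x),\tag{1}$$
where $f$ is a function and $F$ is a set-valued map with closed graph, both acting between Banach spaces $X$ and $Y$. Their iteration is
$$0\in\Lambda_k(x_{k+1})+F(x_{k+1}),\qquad \Lambda_k(x)=f(x_k)+\sum_{i=1}^M a_i\nabla f(x_k+\beta_i(x-x_k))(x-x_k),\tag{2}$$
with
$$\sum_i a_i=1,\qquad \sum_i a_i\beta_i=\tfrac12 .\tag{3}$$
They assume that $(f+F)^{-1}$ is pseudo-Lipschitz around $(0,x^*)$ and that $\nabla^2f$ is $\alpha$-center-Hölder at the solution $x^*$, a type of condition due to Argyros. They conclude that every point near $x^*$ starts some sequence satisfying (2) that converges to $x^*$ with order $2+\alpha$.

We recall some related work. Dontchev [5] proved the existence of quadratically convergent Newton sequences for (1). Geoffroy and Pietrus [7] obtained superquadratic sequences when $\nabla^2 f$ is Hölder. Rashid, Yu, Li and Wu [11] observed that such existence theorems do not say which solution of the subproblem to take, and analysed the shortest Newton step. Barriers on the order go back at least to Brent, Winograd and Wolfe [2] for scalar iterations with memory. Brent [1] reached order $2n$ on smooth scalar equations with one function value and $n$ derivative values. Recently Castro Marín [4] proved barriers for deterministic memoryless methods for systems. These barriers concern simple isolated roots.

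The hypotheses of [3] allow $x^*$ to be nonisolated. The proof there selects each iterate in a small ball around $x^*$, whereas a computed sequence may approach another solution, where the center condition can fail. We call a solution at which the condition holds a *center*. Our aim is to find how many centers an algorithm needs, and what it costs to look for them. For the equations and methods defined in Section 2, the answers are as follows.

- If the centers lie over an unknown translate of a compact set $A$, the threshold between the orders $2$ and $2+\alpha$ is nonempty interior for deterministic methods and positive measure for randomized ones (Theorem 3.1). On a Cantor set of positive measure, randomization therefore raises the optimal order.
- A method that is superquadratic whenever the centers fill some open piece of the solution set is strictly slower than Newton's method on some problem satisfying the hypotheses of [3]. The best order it can keep there is $p_\alpha$, with $p_1=1.5295\ldots$ (Theorem 3.2).

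To our knowledge, neither the thresholds nor this exponent have appeared before. We borrow the use of indistinguishable perturbations [10], Yao's averaging principle [12], and restarts [9]. A loss of a similar nature, caused by unknown smoothness, is known for bandit problems [8].

Section 2 fixes the model. Section 3 states the main results and proves the upper bounds, the deterministic ones for general inclusions in separable Banach spaces. Section 4 proves the lower bounds.

## 2. Notations, definitions and preliminary results

We use the following notations.

- The exponent $\alpha\in\,]0,1]$ is fixed, and
$$\lambda_0=\log2,\quad \lambda=\log(2+\alpha),\quad \kappa=\frac{\lambda_0}{\lambda_0+\lambda},\quad \log p_\alpha=\kappa\lambda=(1-\kappa)\lambda_0 .$$
- $D\subset X$ is closed and convex with nonempty interior, and $Z$ is the set of solutions of (1) in $D$.
- $\rho(x)=\operatorname{dist}(0,f(x)+F(x))$ is the residual, and $B_r(x)$ is a closed ball.
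- $\mathbb R^n$ carries the maximum norm, and $|A|$ is Lebesgue measure.
- $|g|_2=\max_{i\le2}\sup_D\|\nabla^i g\|$, and $|g|_{2,\alpha}$ is $|g|_2$ plus the $\alpha$-Hölder seminorm of $\nabla^2g$.

Throughout we assume:

$(\mathcal H1)$ $f:D\to Y$ is twice differentiable and $\|\nabla^2f\|\le K_1$.

$(\mathcal H2)$ $F$ has closed graph.

**Definition 2.1.** A solution $x^*$ is a *center* if, for some $K$,
$$\|\nabla^2f(x)-\nabla^2f(x^*)\|\le K\|x-x^*\|^\alpha\qquad(x\in D).$$
It is *regular* if it is interior to $D$ and $G^{-1}$, where $G=f+F$, is pseudo-Lipschitz around $(0,x^*)$. This means that, for some $a,b>0$ and $L\ge1$,
$$\operatorname{dist}(z,G^{-1}(y'))\le L\|y-y'\|\quad\text{for } y,y'\in B_b(0),\ z\in G^{-1}(y)\cap B_a(x^*).$$

**Definition 2.2.** A *method* knows $F$ and works in rounds $k=1,2,\dots$. In round $k$ it makes at most $M_k$ successive *derivative queries*, each returning $\nabla f$ and $\nabla^2f$ at a point of $D$, where $\log M_k=O(k)$. It then makes one *value query*, returning $f(x_k)$ at a point $x_k\in D$. Each query is a function of all earlier answers and of a random seed. The method is *deterministic* if it ignores the seed. Its *order* on $f$ is
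$$\operatorname{ord}(f)=\liminf_{N\to\infty}\big(\log^+(1/\rho_N)\big)^{1/N},\qquad \rho_N=\min_{k\le N}\rho(x_k).$$
It *guarantees* order $p$ on a class if $\operatorname{ord}(f)\ge p$ almost surely for each $f$ in that class.

**Definition 2.3.** Let $d\ge1$, $D=[-2,2]^{d+1}$, $Y=\mathbb R$ and $F=\{0\}$. Write $x=(u,t)$ with $u\in\mathbb R^d$, and set
$$\mathcal F=\{f\in C^2(D):|f-t|_2\le1/4\}.$$
For $f\in\mathcal F$ and $u\in[-2,2]^d$, let $x_f(u)$ be the unique solution with first component $u$.

- For a nonempty compact set $A\subset\,]-1,1[^d$, the class $\mathcal F(A)$ consists of the $f\in\mathcal F$ for which there is $v\in[-1,1]^d$ such that $x_f(u)$ is a center for all $u\in A+v$.
- The class $\mathcal F^\circ$ consists of the $f\in\mathcal F$ such that $x_f(u)$ is a center for all $u$ in some nonempty open set.

On these classes, the rules of a method are taken to be Borel and defined for all sequences of answers. They may depend on $A$ and $\alpha$.

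For $f\in\mathcal F$ we have $\partial_tf\ge3/4$. Hence all interior solutions are regular, and $\rho(x)=|f(x)|$ lies between $\frac34\operatorname{dist}(x,Z)$ and $\frac54\operatorname{dist}(x,Z)$. In particular, every member of $\mathcal F(A)$ satisfies the hypotheses of [3].

The next lemma is a form of the Lyusternik–Graves theorem (see [6]).

**Lemma 2.1.** *Let $x^*$ be regular, $L_0=4L$, and let $\gamma>0$ be small. Let $g:B_{2\gamma}(x^*)\to Y$ be $L_0^{-1}$-Lipschitz with $\|g\|\le\gamma$. If $z\in B_\gamma(x^*)$ and $y\in(G+g)(z)$ with $\|y\|\le\gamma/L_0$, then $G+g$ has a zero within distance $L_0\|y\|$ of $z$.*

*Proof.* Take $2\gamma\le\min(a,b)$ and $B_{2\gamma}(x^*)\subset D$. Put $z_0=z$ and $y_0=y-g(z)\in G(z_0)$. Inductively, let $y_{i+1}=-g(z_i)$ and choose $z_{i+1}\in G^{-1}(y_{i+1})$ with $\|z_{i+1}-z_i\|\le2L\|y_{i+1}-y_i\|$. The first step has length at most $2L\|y\|$, and each later step is at most half the preceding one. So the sequence stays in $B_{2\gamma}(x^*)$ and converges within distance $L_0\|y\|$ of $z$. Its limit is a zero, since the graph is closed. ∎

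## 3. Description and convergence analysis

The argument has three parts.

- An explicit version of (2) has order $2$, and order $2+\alpha$ if its limit is a center.
- Widely spaced restarts find a center when there are enough of them.
- In the examples of Section 4, a long run is needed to tell whether a location is near a center, and progress at one location is of almost no use at another.

Our main results are the following.

**Theorem 3.1.** *The largest order that can be guaranteed on $\mathcal F(A)$ is:*

| | deterministic | randomized |
|---|---|---|
| $A$ has an interior point | $2+\alpha$ | $2+\alpha$ |
| $A$ has positive measure and empty interior | $2$ | $2+\alpha$ |
| $A$ has measure zero | $2$ | $2$ |

*Each entry is attained with a bounded number of values of $\nabla f$ per round and no value of $\nabla^2 f$.*

**Theorem 3.2.** (a) *One deterministic method guarantees both order $2+\alpha$ on $\mathcal F^\circ$ and order $p_\alpha$ on $\mathcal F$.*

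(b) *Suppose that a method has $\operatorname{ord}(f)>2$ almost surely for every $f\in\mathcal F^\circ$. If $|A|=0$, then there is $f\in\mathcal F(A)$ with $\operatorname{ord}(f)\le p_\alpha$ almost surely. If the method is deterministic, it suffices that $A$ have empty interior.*

Thus, when $|A|=0$, there are exactly two optimal pairs of guarantees on $(\mathcal F(A),\mathcal F^\circ)$, namely $(2,2)$ and $(p_\alpha,2+\alpha)$.

For the upper bounds, we replace (2) by two linearized inclusions in $D$:
$$\begin{aligned}0&\in f(x_k)+\nabla f(x_k)(z_k-x_k)+F(z_k),\\ 0&\in\Lambda_k(z_k)+\nabla f(x_k)(x_{k+1}-z_k)+F(x_{k+1}).\end{aligned}\tag{4}$$
A fixed rule chooses solutions for which $\|z_k-x_k\|$ and $\|x_{k+1}-z_k\|$ are at most twice their infima. A step costs one value of $f$ and $M+1$ values of $\nabla f$.

**Proposition 3.1.** *Let $x^*$ be regular and let $x_0$ be close enough to $x^*$. Then (4) is well defined and converges to some $\bar x\in Z$ with $\|\bar x-x^*\|=O(\|x_0-x^*\|)$. For some $n$,*
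$$\rho(x_i)\le\exp(-q^{\,i-n})\quad\text{for all } i\ge n,\tag{5}$$
*where $q=2$ in general and $q=2+\alpha$ if $\bar x$ is a center.*

*Proof.* Let $x_k$ be close to $x^*$, and put $e_k=\operatorname{dist}(x_k,Z)$ and $g(x)=f(x_k)+\nabla f(x_k)(x-x_k)-f(x)$. For small $\gamma$, Lemma 2.1 applies to $g$ and to $g$ plus any small constant.

Choose $z\in Z$ with $\|z-x_k\|\le2e_k$. Then $g(z)\in(G+g)(z)$ and $\|g(z)\|=O(e_k^2)$. So $z_k$ exists and $\|z_k-x_k\|=O(e_k)$.

The second inclusion in (4) reads $0\in(G+g+d_k)(x_{k+1})$, where
$$d_k=\Lambda_k(z_k)-f(x_k)-\nabla f(x_k)(z_k-x_k)=O(e_k^2).$$
Since $d_k\in(G+g+d_k)(z_k)$, the point $x_{k+1}$ exists and $\|x_{k+1}-z_k\|=O(e_k^2)$. Consequently
$$\rho(x_{k+1})\le\|f(z_k)-\Lambda_k(z_k)\|+O(e_k^3)=O(e_k^2).\tag{6}$$
Lemma 2.1 with $g=0$ gives $e_{k+1}\le L_0\rho(x_{k+1})$. By induction the iterates stay near $x^*$, satisfy $e_{k+1}\le e_k/2$, and converge to some $\bar x\in Z$ with $\|x_k-\bar x\|=O(e_k)$.

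Suppose that $\bar x$ is a center, and let $\pi$ be the Taylor polynomial of degree two of $f$ at $\bar x$. By (3), the formula defining $\Lambda_k$ is exact for $\pi$. Also $\|\nabla(f-\pi)(x)\|\le K\|x-\bar x\|^{1+\alpha}$. Hence the right side of (6) is $O(e_k^{2+\alpha})$.

In both cases $\rho(x_k)\to0$ and $\rho(x_{k+1})=O(\rho(x_k)^q)$, which gives (5). ∎

We now describe the *restart method*. It maintains a *main sequence* satisfying (5) with $q=2$ for some $n=n_0$. For a general inclusion, take (4) started near a regular solution. On $\mathcal F$, take Newton's method in $t$, with $u=0$, started at $t=0$. Its errors satisfy $e_0\le1/4$ and $e_{i+1}\le e_i^2/6$.

Given starting points $x^{(1)},x^{(2)},\dots$, stage $n$ is as follows.

1. Let $W_n$ be the number of rounds spent in earlier trials. Advance the main sequence until the total number of rounds is at least $n(W_n+n)$.
2. Run *trial $n$*, which is the iteration (4) from $x^{(n)}$. Stop it as soon as it is undefined or violates (5) with $q=2+\alpha$ and this $n$. An abandoned step counts as a round.

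**Proposition 3.2.** *The restart method has order at least $p_\alpha$. It has order at least $2+\alpha$ in each of the following cases.*

(a) *The $x^{(n)}$ run through a countable dense subset of $D$, each point occurring infinitely often, and all solutions near some regular solution are centers.*

(b) *(Almost surely.) The function $f$ is in $\mathcal F$, and $x_f(u)$ is a center for all $u$ in a set of positive measure. The $x^{(n)}$ are independent and uniform on $D$, and each trial is run in the variable $t$ with $u$ frozen.*

*Proof.* If some trial never stops, the order is at least $2+\alpha$. Suppose that all trials stop. After $N$ rounds, let $n$ be the latest trial begun. Let $k_1$ and $k_2$ be the numbers of rounds spent on the main sequence and on trial $n$. As $N\to\infty$ we have $n\to\infty$ and $W_n+n\le N/n$, so $k_1+k_2=N-o(N)$. All iterates of the trial, except possibly the last, passed the test. Therefore
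$$\log\log(1/\rho_N)\ge\max(\lambda_0k_1,\lambda k_2)-o(N)\ge(1-\kappa)\lambda_0k_1+\kappa\lambda k_2-o(N)=N\log p_\alpha-o(N).$$

In case (a), Proposition 3.1 shows that the iteration from some point of the dense set converges to a center. It satisfies (5) with $q=2+\alpha$ for all large $n$, so some trial never stops.

In case (b), let $U_n$ be the set of starting points from which trial $n$ would never stop. These Borel sets increase with $n$. Whenever $x_f(u)$ is a center, Proposition 3.1 applied to $f(u,\cdot)$ shows that the $u$-section of $\bigcup_n U_n$ contains an interval. By Fubini's theorem some $U_n$ has positive measure. Almost surely it contains $x^{(n')}$ for some $n'\ge n$, and again some trial never stops. ∎

This proves Theorem 3.2(a). Together with Newton's method, it also shows that every entry in Theorem 3.1 is attained.

## 4. Construction and analysis of the examples

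Fix a method and a set $A$. Call $A$ *thin* if $|A|=0$, or if the method is deterministic and $A$ has empty interior. The remaining assertions of Theorems 3.1 and 3.2 are contained in the following result.

**Proposition 4.1.** *There is $f\in\mathcal F(A)$ with $\operatorname{ord}(f)\le p$ almost surely in each of these cases:*

(i) *$p=2+\alpha$;*

(ii) *$p=2$ and $A$ is thin;*

(iii) *$p=p_\alpha$, $A$ is thin, and the method has order greater than $2$ almost surely on every member of $\mathcal F^\circ$.*

We first construct a random perturbation of a function $h\in C^\infty(D)$ with $|h-t|_2<1/4$. It depends on a mesh $r\in\,]0,1]$, on integers $m,T\ge1$, and on a set $S$ of cells.

*Cells.* Let $\theta$ be uniform on $[0,1[^d$. For $c\in\mathbb Z^d$ put
$$I_c=r(c+\theta+[0,1[^d)\subset\hat I_c=r(c+[0,2]^d).$$
Let $\mathcal C$ be the finite set of $c$ for which $\hat I_c$ meets $[-2,2]^d$, and let $S\subset\mathcal C$.

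Put $\delta_j=2^{-2^j}$. Let $\theta^j$ be $\theta$ with each coordinate rounded down to a multiple of $\delta_j$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $]-\infty,0]$ and $1$ on $[1,\infty[$. Define
$$\psi_{c,j}(u)=\prod_{i=1}^d\zeta\Big(\frac{y_i}{\delta_j}-2\Big)\,\zeta\Big(\frac{1-y_i}{\delta_j}-2\Big),\qquad y=\frac ur-c-\theta^j.$$
This function is supported in the interior of $I_c$. It equals $1$ at points of $I_c$ farther than $4r\delta_j$ from the boundary of $I_c$, and it depends on $\theta$ only through $\theta^j$.

*Scales.* Put $B_j=\lceil\exp(2^{j/2})\rceil$. Let $q_{c,j}=2+\alpha$ if $c\in S$ or $j\le T$, and $q_{c,j}=2$ otherwise. For $j\ge m$ define
$$w_{c,m}=\delta_m,\qquad \eta_{c,j}=w_{c,j}^{\,q_{c,j}}/B_j^2,\qquad w_{c,j+1}=\eta_{c,j}/(6B_{j+1}).$$
Then $w_{c,j}\le\delta_j$. The numbers $\ell_j=\log(1/w_{c,j})\ge2^j\log2$ satisfy $\ell_{j+1}\le q_{c,j}\ell_j(1+O(2^{-j/2}))$. Hence, with an absolute constant $C_0$,
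$$\log\log\frac1{w_{c,j}}\le\begin{cases}\lambda j+C_0,&c\in S,\\ \lambda_0j+\lambda T+C_0,&c\notin S.\end{cases}\tag{7}$$

*Levels.* Let $\sigma_{c,j}$ and $\xi_{c,j}$ be uniform on $\{1,\dots,B_j\}$. These variables, $\theta$ and the seed are all independent. Starting from $f_{c,m-1}=h$, set
$$g_{c,j}(x)=\xi_{c,j}\,\eta_{c,j}\,\psi_{c,j}(u)\,\zeta\Big(\sigma_{c,j}+1-\frac{|f_{c,j-1}(x)|}{w_{c,j}}\Big),\qquad f_{c,j}=f_{c,j-1}-g_{c,j}.$$
These functions are smooth, because $\sigma_{c,j}\ge1$. Finally, put
$$f^l=h-\sum_{c\in\mathcal C}\sum_{j=m}^lg_{c,j},\qquad f=\lim_{l\to\infty}f^l.$$

**Lemma 4.1.** *Given $h$, $r$ and $\varepsilon',\tau>0$, the following hold for all large $m$, whatever $T$, $S$ and the random parameters.*

(a) *$\sum_{c,j}|g_{c,j}|_2\le\varepsilon'$ and $\sum_{c\in S}\sum_j|g_{c,j}|_{2,\alpha}\le\varepsilon'$.*

(b) *Where $|f_{c,j}|>\eta_{c,j}/3$, all $g_{c,i}$ with $i>j$ vanish.*

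(c) *Where $|h|>\tau$, all $g_{c,j}$ vanish.*

(d) *For each $\tilde\tau>0$ there is $l$ such that $f^l=f$ where $|f|>\tilde\tau$.*

*Proof.* (a) Derivatives of order $i\le3$ of $\psi_{c,j}$, and of $s\mapsto\zeta(\sigma_{c,j}+1-|s|/w_{c,j})$, are $O(w_{c,j}^{-i})$. As long as $|f_{c,j-1}|_2\le|h|_2+1$, the product and chain rules give
$$|g_{c,j}|_2\le CB_j\eta_{c,j}w_{c,j}^{-2}\le C/B_j .$$
For $c\in S$, as long as $|f_{c,j-1}|_{2,\alpha}\le|h|_{2,\alpha}+1$, they give
$$|g_{c,j}|_{2,\alpha}\le CB_j\eta_{c,j}w_{c,j}^{-2-\alpha}=C/B_j .$$
Here $C$ depends only on $h$, $r$ and $d$. Since $\sum_{j\ge m}1/B_j\to0$, induction on $j$ proves (a).

(b) The term $g_{c,j+1}$ vanishes where $|f_{c,j}|\ge(B_{j+1}+1)w_{c,j+1}$, and this threshold is at most $\eta_{c,j}/3$. As $\eta_{c,j}$ decreases in $j$, the argument repeats.

(c) Take $m$ with $(B_m+1)\delta_m\le\tau$. Where $|h|>\tau$ we have $g_{c,m}=0$, and (b) applies.

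(d) If $f^l(x)\ne f(x)$ and $u\in I_c$, then (b) gives $|f(x)|\le\eta_{c,l}/3+\sum_{j>l}B_j\eta_{c,j}$. This tends to $0$ as $l\to\infty$. ∎

*The ideal run.* Fix a horizon $N$ with $j_0=j_0(N)=\lceil4\log_2N\rceil\ge m$. For $x=(u,t)$ with $u\in I_c$, put $s_{j_0}(x)=f^{j_0}(x)$ and
$$s_j(x)=s_{j-1}(x)-\xi_{c,j}\eta_{c,j}\,\mathbf 1\{|s_{j-1}(x)|\le\sigma_{c,j}w_{c,j}\}\qquad(j>j_0).$$
For a query at $x$, let $j(x)$ be $j_0+1$ plus the number of earlier value queries in the same cell. The *ideal run* consists of $N$ rounds of the method with the following answers. A derivative query receives the derivatives of $f^{j_0}$. A value query at $x$ receives $s_{j(x)}(x)$.

We say that the ideal run *fails* if one of its queries $x$, with $u\in I_c$, satisfies one of these conditions:

(F1) $u$ is within $4r\delta_{j_0+1}$ of the boundary of $I_c$;

(F2) $\sigma_{c,j}w_{c,j}\le|s_{j-1}(x)|\le(\sigma_{c,j}+1)w_{c,j}$ for some $j>j_0$;

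(F3) $|s_{j(x)}(x)|\le\eta_{c,j(x)}/3$.

Consider also the actual run on $f$. Let $R_N$ be the minimum of $|f|$ over all its queries in the first $N$ rounds. Let $\nu_N$ be the largest number of value queries made during these rounds in a single cell of $S$, with $\nu_N=0$ if $S=\emptyset$.

**Lemma 4.2.** *There is $N_1$, independent of $T$ and $S$, such that for $N\ge N_1$ the ideal run fails with probability at most $e^{-N}$. If it does not fail, then it coincides with the actual run and*
$$R_N\ge\exp\Big(-\exp\big(\max\{\lambda\nu_N,\lambda_0(N-\nu_N)\}+\lambda T+C_1\log N\big)\Big),\tag{8}$$
*where $C_1$ is an absolute constant.*

*Proof.* The number of queries is at most some $Q=e^{O(N)}$.

For (F1), condition on $\theta^{j_0}$, the seed, and all $\sigma_{c,j},\xi_{c,j}$. This fixes $f^{j_0}$. The run is then determined by the indices of the cells containing its $N$ value queries. A given point has at most $2^d$ possible indices. So all queries lie in a fixed set of at most $2^{dN}Q$ points. Conditionally, $\theta$ is uniform on a cube of side $\delta_{j_0}$, and $\delta_{j_0+1}=\delta_{j_0}^2$. Thus (F1) has probability at most $8d\,2^{dN}Q\,\delta_{j_0}$.

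For (F2), fix $(c,j)$ and condition on everything except $\sigma_{c,j}$. This variable affects each value answer only through one indicator, so there are at most $2^N$ possible runs. The function $s_{j-1}$ does not depend on $\sigma_{c,j}$, and each point satisfies (F2) for at most two values of $\sigma_{c,j}$. The probability is at most $2^{N+1}Q/B_j$.

For (F3), fix $(c,j)$ and condition on everything except $\xi_{c,j}$. The queries in $I_c$ with $j(x)=j$ are all chosen before any answer involving $\xi_{c,j}$ is given. If the indicator defining $s_j(x)$ is zero, then $|s_j(x)|>w_{c,j}>\eta_{c,j}/3$. Otherwise (F3) holds for at most one value of $\xi_{c,j}$. The probability is at most $Q/B_j$.

Sum these bounds over $c\in\mathcal C$ and $j>j_0$. Since $\delta_{j_0}\le2^{-N^4}$ and $\sum_{j>j_0}1/B_j=O(e^{-N^2})$, the total is at most $e^{-N}$ for large $N$.

Suppose now that the run does not fail, and let $x$ be one of its queries, with $u\in I_c$. As (F1) is false, near $x$ the terms from other cells vanish and $\psi_{c,j}=1$ for all $j>j_0$. As (F2) is false, induction over $j_0<j\le j(x)$ shows that $g_{c,j}$ is constant near $x$ and that $f_{c,j}(x)=s_j(x)$. As (F3) is false, Lemma 4.1(b) shows that all later terms vanish near $x$. Hence $f-f^{j_0}$ is constant near $x$, and $f(x)=s_{j(x)}(x)$. So the ideal answers are the true ones.

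Moreover, $|f(x)|>\eta_{c,j(x)}/3\ge w_{c,j(x)+1}$. A cell of $S$ receives at most $\nu_N$ value queries, and any other cell at most $N-\nu_N$. Now (7) and $j_0=O(\log N)$ give (8). ∎

The next lemma slows the method down once, while leaving room for a translate of $A$ consisting of centers.

**Lemma 4.3.** *Let $p$ be as in one of the cases of Proposition 4.1. Let $h\in C^\infty(D)$ satisfy $|h-t|_2<1/4$, let $V\subset[-1,1]^d$ be a closed cube with nonempty interior, and let $\varepsilon,\tau\in\,]0,1[$. Then there are a function $\tilde h$ and a cube $\tilde V\subset V$ of the same kinds, and a number $\tilde\tau\in\,]0,\tau]$, with these properties.*

(a) *The difference $g=h-\tilde h$ satisfies $|g|_2\le\varepsilon$ and vanishes where $|h|>\tau$.*

(b) *$\|\nabla^2g(x)-\nabla^2g(x')\|\le\varepsilon\|x-x'\|^\alpha$ for all $x$ and all $x'=(u',t')$ with $u'\in A+\tilde V$.*

(c) *With probability at least $1-\varepsilon$, there is $N\ge1/\varepsilon$ such that all queries in the first $N$ rounds on $\tilde h$ satisfy*
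$$|\tilde h(x)|>\max\{\tilde\tau,\exp(-(p+\varepsilon)^N)\}.$$

*Proof.* **Step 1: parameters.** Choose an integer $J\ge2$ with $2\lambda/J<\log(1+\varepsilon/p)$. In case (i) take $r=1$. In cases (ii) and (iii) put
$$S(v)=\{c\in\mathcal C:\operatorname{dist}(\hat I_c,A+v)\le r\}.$$
Note that $c\in S(v)$ implies $\operatorname{dist}(rc,A+v)\le3r$. We choose $r$ so that one of the following statements holds for every $H\subset\mathcal C$ with at most $2J$ elements.

- If $|A|=0$, a uniform $v\in V$ satisfies $S(v)\cap H=\emptyset$ with probability at least $1-\varepsilon/4$. This holds for small $r$, because the measure of the $3r$-neighborhood of $A$ tends to $0$.
- If $A$ has empty interior, some interior point $v$ of $V$ satisfies $S(v)\cap H=\emptyset$. Indeed, finitely many nowhere dense sets $y_i-A$ cannot cover $V$. So the continuous function $(y_i)\mapsto\max_{v\in V}\min_i\operatorname{dist}(y_i,A+v)$ has a positive minimum on $([-4,4]^d)^{2J}$. Take $3r$ smaller than this minimum.

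Next choose $m$ by Lemma 4.1, with $\varepsilon'\le\varepsilon r/4$ and $\varepsilon'<1/4-|h-t|_2$.

Finally, put $N_0=JT$. Let $\mathcal E$ be the event that no ideal run fails, for any horizon $N\ge N_0$ and any $S\subset\mathcal C$. By Lemma 4.2, for large $T$ its complement has probability at most $2^{\#\mathcal C}\sum_{N\ge N_0}e^{-N}$. We can therefore take $T$ so large that $\mathbb P(\mathcal E)\ge1-\varepsilon/4$, $N_0\ge1/\varepsilon$, $j_0(N_0)\le T/2$, and
$$2\lambda N/J+\lambda_0+C_1\log N<N\log(1+\varepsilon/p)\qquad(N\ge N_0).\tag{9}$$

**Step 2: placing the centers.** In case (i), take $S=\mathcal C$ and $\tilde V=V$. By Fubini's theorem, fix the random parameters so that $\mathcal E$ has probability at least $1-\varepsilon/2$ with respect to the seed.

In the other cases, consider the ideal run with horizon $N_0$ and $S=\emptyset$. Let $H$ be the set of cells that receive more than $T/2$ value queries in this run. Then $\#H\le2J$.

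Suppose that $S\cap H=\emptyset$. In cells outside $H$, this run uses only levels $j\le j_0+T/2\le T$, whose scales do not depend on $S$. The function $f^{j_0}$ does not depend on $S$ either, and the cells outside $S$ keep all their scales. By induction on the queries, the ideal run for $S$ is the same as that for $\emptyset$. On $\mathcal E$ it follows that
$$\nu_{N_0}\le T/2.\tag{10}$$

If $|A|=0$, take $S=S(v)$ with $v$ uniform on $V$ and independent of everything else. By Fubini's theorem, we can fix the random parameters and an interior point $v$ so that $\mathcal E$ and (10) hold with probability at least $1-\varepsilon/2$ with respect to the seed. If the method is deterministic and $A$ has empty interior, first fix the parameters in $\mathcal E$. This determines $H$, and we then choose $v$ with $S(v)\cap H=\emptyset$. In both situations, let $\tilde V\subset V$ be a cube centered at $v$ with half-side at most $r/2$.

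The function $f$ is now fixed, and it belongs to $\mathcal F$. Let $g$ be $h-f$ or any $h-f^l$. Its part coming from cells in $S$ has $|\cdot|_{2,\alpha}$-norm at most $\varepsilon'$. The remaining part has $|\cdot|_2$-norm at most $\varepsilon'$, and it vanishes when $\|u-u'\|\le r/2$ for some $u'\in A+\tilde V$. So (b) holds with constant $\varepsilon'+2\varepsilon'/r\le\varepsilon$. Since $A+\tilde V$ has nonempty interior, this also shows that $f\in\mathcal F^\circ$.

**Step 3: a slow round.** We claim that, almost surely on the event just selected, some $N\ge N_0$ satisfies
$$\max\{\lambda\nu_N,\lambda_0(N-\nu_N)\}\le N\log p+\lambda T+\lambda_0.\tag{11}$$
In case (i) this is clear. In case (ii) it holds for $N=N_0$ by (10).

In case (iii), $\operatorname{ord}(f)>2$ almost surely, because $f\in\mathcal F^\circ$. Since $\rho_N\ge R_N$, inequality (8) forces $\lambda\nu_N>\lambda_0N$ for all large $N$. In particular $\nu_N>\kappa N$ for all large $N$. On the other hand, (10) gives $\nu_{N_0}\le N_0/4\le\kappa N_0$. Let $N\ge N_0$ be the last round with $\nu_N\le\kappa N$. Then $\nu_N\ge\nu_{N+1}-1>\kappa N-1$, and so
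$$\lambda\nu_N\le N\log p_\alpha,\qquad \lambda_0(N-\nu_N)\le N\log p_\alpha+\lambda_0.$$
This proves (11).

By (8), (9), (11) and $T\le N/J$, we have $R_N>\exp(-(p+\varepsilon)^N)$ for this $N$. Thus, if $\tilde\tau\le\tau$ is small enough, with probability at least $1-\varepsilon$ there is such an $N$ that also satisfies $R_N>\tilde\tau$.

Take $\tilde h=f^l$, with $l$ given by Lemma 4.1(d). It agrees with $f$ on the open set $\{|f|>\tilde\tau\}$, so these first $N$ rounds are unchanged. This proves (c). Assertion (a) follows from Lemma 4.1(a) and (c). ∎

*Proof of Proposition 4.1.* Start from $h_0=t$, $V_0=[-1,1]^d$ and $\tau_0=1/2$. For $n\ge1$, apply Lemma 4.3 to $(h_{n-1},V_{n-1},\tau_{n-1})$ with $\varepsilon=2^{-n}$, and call the result $(h_n,V_n,\tau_n)$.

By (a), the $h_n$ converge in $C^2$ to some $f\in\mathcal F$. Since $(\tau_n)$ is nonincreasing, $f=h_n$ on the open set $\{|h_n|>\tau_n\}$. Choose $v\in\bigcap_nV_n$. By (b), $x_f(u)$ is a center with constant $1$ for every $u\in A+v$. Hence $f\in\mathcal F(A)$.

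On the event in (c) at stage $n$, the first $N$ rounds on $f$ are those on $h_n$. By the Borel–Cantelli lemma, almost surely, for every large $n$ there is $N\ge2^n$ with
$$\rho_N>\exp\big(-(p+2^{-n})^N\big).$$
Therefore $\operatorname{ord}(f)\le p$ almost surely. This completes the proofs of Proposition 4.1 and of Theorems 3.1 and 3.2. ∎

**Concluding remarks.** The lower bounds are proved for $F=\{0\}$ and already hold in two unknowns. They therefore apply to every class of inclusions containing these equations. They do not contradict [3], since selecting exact solutions of (2) with knowledge of $x^*$ is not a method in the sense of Definition 2.2. Nonisolated solutions are essential: at an isolated regular center, Proposition 3.1 gives order $2+\alpha$ without restarts.

Our lower bounds concern the order defined by a lower limit, so they exhibit infinitely many slow rounds and do not assert that every round is slow. The proof of Theorem 3.2(b) uses open pieces of arbitrarily small size. We have not determined the corresponding price when a lower bound on that size is known.
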